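Claude

*Autonomous unpublished manuscript*

Research article

# On Farey inequalities for lot sizing with capacity acquisition and constant demand

**Abstract:** In lot sizing with capacity acquisition (CALS), a single capacity level is chosen together with a production plan. We solve the case of constant demand and time-invariant costs. We introduce one valid inequality for each pair of Farey neighbors. In the three-dimensional space of capacity, setup frequency and average stock, these inequalities and one trivial bound describe the closed convex hull of the plans of all horizons. They are separated by two-dimensional lattice reduction, and they leave an integrality gap of at most one setup cost for every horizon. For positive setup and holding costs, a long-run optimal capacity is a rational multiple of the demand and can be found from the continued fraction of an economic order frequency. The $n$-period problem is solved exactly with $O(n\log n)$ arithmetic operations. An exact algorithm polynomial in $\log n$ and the encoding length of the costs would solve an approximate common divisor problem beyond Howgrave-Graham's bound.

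**Keywords:** capacitated lot sizing; capacity acquisition; valid inequalities; Farey fractions; lattice reduction

**Mathematics Subject Classification:** 90C11, 90B30, 11A55

## 1. Introduction

A firm that pays for its capacity has a reason, besides holding cost, to keep its batches small. Lot sizing with capacity acquisition (CALS) models this trade-off: one capacity level is bought for $n$ periods, and production is planned under it. The simplest instances have the same demand and costs in every period, yet they are difficult for a solver. In the experiments of Guo and Zhang [1, Table 1], two of the three 54-period instances with constant demand remain unsolved after an hour under every cut configuration. We ask which inequalities such instances need, and what replaces the economic order quantity (EOQ) formula.

For a given capacity, Florian and Klein [2] solve lot sizing in $O(n^4)$ time, and van Hoesel and Wagelmans [3] reduce this to $O(n^3)$; see Mehiri et al. [4] for a recent treatment. The $O(n^2)$ algorithm of Chung and Lin [5] covers time-invariant costs, and Pochet and Wolsey [6] derive valid inequalities. When capacity is a decision, Atamtürk and Hochbaum [7] show that it suffices to try $O(n^3)$ levels. Only $O(n^2)$ of these remain under constant demand, so combining [5] and [7] gives an $O(n^4)$ algorithm for our case. Li and Meissner [8] give a heuristic for convex capacity costs. Guo and Zhang [1] obtain two families of valid inequalities and leave the complete linear description open.

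Several of our ingredients come from other areas. Williams [9] observes that nonintegral lot-size ratios can be optimal in multistage systems. The optimality of evenly spaced schedules goes back to Hajek [10] and Altman et al. [11]. For a fixed capacity, stock behaves like a deterministic queue in reverse time. Gaujal and Hyon [12] and Hordijk and van der Laan [13] analyze such queues by continued fractions, and our fixed-capacity stock formulas are counterparts of theirs. We also use the inequality $i(i-1)\ge0$ for integers $i$, which is basic to the quadratic cones of Erdahl [14] and Burer and Letchford [15], and Selling's reduction of binary quadratic forms [16].

We are not aware of earlier work that connects these ideas to the choice of capacity. A time-invariant objective sees only three statistics of a plan: its capacity, setup frequency and average stock. Our main result describes their closed convex hull over all horizons under constant demand. The hull has one nontrivial facet for each pair of Farey neighbors in $[1,\infty]$. For time-invariant costs, these facets leave a gap of at most one setup cost, whereas the inequalities of [1] can leave a gap linear in $n$. In the same setting, we locate the long-run optimal capacity when setup and holding costs are positive, and we reduce the finite-horizon bound from $O(n^4)$ to $O(n\log n)$.

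Section 2 sets up the model, and Section 3 develops the inequalities. Section 4 determines the optimal capacity and gives a conditional barrier to much faster exact algorithms. Section 5 records two extensions, and Section 6 concludes.

## 2. Problem description and mathematical model

For period indices, write $[i,j]=\{i,\dots,j\}$. We measure quantities in units of the demand per period. Let $a,f,h\ge0$ be the capacity price per period, the setup cost and the holding cost. A time-invariant unit production cost contributes a constant and is omitted. With capacity $C$, production $x_t$, setups $y_t$ and stock $s_t$, the problem is

$$Z_n=\min\ naC+f\sum_{t=1}^n y_t+h\sum_{t=1}^n s_t \tag{2.1}$$

$$\text{s.t.}\quad s_{t-1}+x_t=1+s_t,\qquad t\in[1,n], \tag{2.2}$$

$$0\le x_t\le Cy_t,\quad y_t\in\{0,1\},\quad s_t\ge0,\qquad t\in[1,n], \tag{2.3}$$

$$s_0=s_n=0. \tag{2.4}$$

The linear formulation in [1] has the same feasible set. We call a feasible solution a *plan* of length $n$. Plans with the same capacity can be concatenated.

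The *profile* of a plan is $(C,\bar y,\bar s)$, where $\bar y=\frac1n\sum_t y_t$ and $\bar s=\frac1n\sum_t s_t$. Its cost per period is $aC+f\bar y+h\bar s$. Let $P_n$ be the convex hull of the profiles of plans of length $n$, and let

$$P=\operatorname{cl}\operatorname{conv}\bigcup_{n\ge1}P_n .$$

Both $(1,0,0)$ and $(0,0,1)$ are recession directions of $P$. For the latter, producing two units per period in the first half of an even horizon gives the profile $(2,\frac12,\frac n4)$.

A *fraction* is a rational $p/q\ge1$ in lowest terms, identified with the vector $(p,q)$. For a given fraction, put

$$\omega(j)=p\lceil jq/p\rceil-jq=(-jq)\bmod p .$$

**Lemma 1.** *If $\omega(j)>\omega(\ell)$ for all $j\in[1,\ell-1]$, then there is a plan of length $\ell$ with capacity $p/q$, with $(\ell q+\omega(\ell))/p$ setups, and with total stock $(\ell-1)(p-\omega(\ell))/(2q)$.*

*Proof.* For $t\in[1,\ell]$, let $y_t=\lceil tq/p\rceil-\lceil(t-1)q/p\rceil$ and $s_t=(\omega(t)-\omega(\ell))/q$. Then $y_1=1$, $x_1=C-\omega(\ell)/q$, and $x_t=Cy_t$ for $t\ge2$. This is a plan with $\lceil \ell q/p\rceil$ setups.

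For $t\in[1,\ell-1]$, the number $\omega(t)+\omega(\ell-t)$ is congruent to $\omega(\ell)$ modulo $p$ and lies strictly between $\omega(\ell)$ and $2p$. It therefore equals $p+\omega(\ell)$, so $s_t+s_{\ell-t}=(p-\omega(\ell))/q$. Summing over $t$ gives the total stock. $\square$

For $\ell=p$, we call this plan the *cycle* of $p/q$. It makes $q$ full batches in $p$ periods. Its profile and cost per period are

$$\pi(p,q)=\Big(\frac pq,\frac qp,\frac{p-1}{2q}\Big),\qquad \varphi(p,q)=\Big(a+\frac h2\Big)\frac pq+f\,\frac qp-\frac h{2q}. \tag{2.5}$$

Let $\varphi^*$ be the infimum of $\varphi$ over all fractions.

**Lemma 2.** *A plan of length $n$ with capacity $p/q$ and $M$ setups has total stock at least $(p-1)(n-\beta)/(2q)$, where $\beta=pM-qn$.*

*Proof.* With the setups and capacity fixed, minimizing stock is a flow problem whose data are multiples of $1/q$. We may thus assume that all $qs_t$ and $qx_t$ are integers. The numbers $b_t=py_t-qx_t$ are then nonnegative integers with sum $\beta$.

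Repeat the plan periodically. For fixed $t$ and $j\in[0,p-1]$, equation (2.2) gives

$$qs_{t+j}+b_{t+1}+\dots+b_{t+j}\equiv qs_t-jq \pmod p .$$

The $p$ left-hand sides are distinct nonnegative integers, so their sum is at least $p(p-1)/2$. Summing over $t\in[1,n]$ yields $pq\sum_ts_t+\beta p(p-1)/2\ge np(p-1)/2$. $\square$

The next proof uses the extreme-point argument of [7].

**Lemma 3.** *For all $a,f,h\ge0$, every plan costs at least $\varphi^*$ per period.*

*Proof.* Take a counterexample of least length. Fixing its setups leaves a linear program in $(C,x,s)$, and we may assume that the plan is an optimal vertex. We have $s_t>0$ for all $t\in[1,n-1]$. Otherwise the plan would split into two shorter plans, one of which would be a counterexample.

Suppose that $0<x_t<Cy_t$ for some $t$. Change $C$ by $\pm\varepsilon$, keep the full batches full, and absorb the difference in period $t$. Both plans are feasible for small $\varepsilon$, which is impossible at a vertex.

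Hence $x_t\in\{0,Cy_t\}$ for all $t$. Cancel the unused setups, and let $M$ remain. Then $C=n/M$, say $p/q$, and $\beta=0$. By Lemma 2, the cost per period is at least $\varphi(p,q)$, a contradiction. $\square$

## 3. Valid inequalities for CALS with constant demand

A *Farey pair* consists of integer vectors $u=(p_1,q_1)$ and $v=(p_2,q_2)$ with

$$p_1\ge q_1\ge0,\qquad p_2\ge q_2\ge0,\qquad p_2q_1-p_1q_2=1 .$$

Thus $1\le p_1/q_1<p_2/q_2$, where $v=(1,0)$ represents infinity. Every fraction greater than one equals $u+v$ for exactly one Farey pair, called its *parents* [17, Section 4.5].

**Theorem 4.** *For every Farey pair and every $n$, the Farey inequality*

$$(p_1q_2^2+p_2q_1^2-1)\,nC+p_1p_2(p_1+p_2)\sum_{t=1}^ny_t+2\sum_{t=1}^ns_t\ \ge\ 2p_1p_2(q_1+q_2)\,n \tag{3.1}$$

*is valid for (2.2)–(2.4).*

When $q_2>0$, the coefficients in (3.1) are prices at which the cycles of $u$, $v$ and $u+v$ cost the same per period. The theorem says that no plan is cheaper at those prices.

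*Proof.* Associate with $(C,\bar y)$ the quadratic form

$$R(\xi,\eta)=\bar y\,\xi^2-2\xi\eta+C\eta^2 .$$

After division by $n$, inequality (3.1) reads

$$p_2R(u)+p_1R(v)\ge C-2\bar s. \tag{3.2}$$

Its coefficients in (3.1) are nonnegative, so by Lemma 3 it suffices to check the profiles of cycles.

Write a fraction $w=(p,q)$ as $iu+jv$ with integers $i,j$. At $\pi(w)$ we have $R(z)=\det(w,z)^2/(pq)$ for every vector $z$. Therefore

$$R(u)=\frac{j^2}{pq},\qquad R(v)=\frac{i^2}{pq},\qquad C-2\bar s=\frac1q=\frac{ip_1+jp_2}{pq}.$$

The slack of (3.2) at $\pi(w)$ is thus

$$\frac{p_1\,i(i-1)+p_2\,j(j-1)}{pq}\ \ge\ 0. \tag{3.3}$$

This proves validity. $\square$

**Example** The pair $u=(1,1)$, $v=(2,1)$ gives $nC+3\sum_ty_t+\sum_ts_t\ge4n$. It is tight for the production patterns $(1)$, $(2,0)$ and $(\frac32,\frac32,0)$. For $v=(1,0)$, the coefficient of $C$ vanishes, and we obtain the uncapacitated bounds $k(k+1)\sum_ty_t+2\sum_ts_t\ge2kn$.

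**Proposition 5.** *Let $0<\bar y\le1$ and $C\bar y>1$. With $O\big(\log\frac{C^2}{C\bar y-1}\big)$ arithmetic operations, one can find a Farey inequality that is tight at some point $(C,\bar y,s^*)\in P$. For every $\bar s$, it has the least slack at $(C,\bar y,\bar s)$ among all inequalities (3.2).*

Here and below, arithmetic operations include rounding to an integer.

*Proof.* The form $R$ is positive definite. Let $B$ be the symmetric bilinear form with $B(z,z)=R(z)$. Start with $u=(1,1)$ and $v=(1,0)$, so that $B(u,v)=\bar y-1\le0$. Apply the following steps while possible:

1. If $B(u,u+v)<0$, replace $v$ by $u+v$.
2. If $B(v,u+v)<0$, replace $u$ by $u+v$.

Both steps keep a Farey pair with $B(u,v)\le0$. The first decreases $R(v)$, because $R(u+v)=R(v)+2B(u,u+v)-R(u)$. Likewise, the second decreases $R(u)$. Hence $R(u),R(v)\le C$ throughout. Since $R(\xi,\eta)\ge\xi^2(C\bar y-1)/C$, we always have

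$$p_1^2,\ p_2^2\le \frac{C^2}{C\bar y-1}.$$

So the process stops. A maximal run of identical steps can be performed with one division. Over alternating runs, the numerators grow at least as fast as the Fibonacci numbers. This gives the operation count.

At termination, the numbers

$$\lambda_u=B(v,u+v),\qquad\lambda_v=B(u,u+v),\qquad\lambda_{u+v}=-B(u,v)$$

are nonnegative. Selling's formula states that $R(z)=\sum_w\lambda_w\det(w,z)^2$, where $w=(p_w,q_w)$ ranges over $u,v,u+v$. Indeed, both sides are quadratic forms that agree at $z=u,v,u+v$. Comparing coefficients gives

$$C=\sum_w\lambda_wp_w^2,\qquad \bar y=\sum_w\lambda_wq_w^2,\qquad 1=\sum_w\lambda_wp_wq_w .$$

Take the convex combination of the profiles $\pi(w)$ with weights $\lambda_wp_wq_w$. If $v=(1,0)$, use $\lambda_v(1,0,0)$ in place of its term. We obtain a point $(C,\bar y,s^*)\in P$, and by (3.3) the inequality of $(u,v)$ is tight there. All inequalities (3.2) hold at this point and have the same coefficient of $\bar s$, which proves the last claim. $\square$

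**Remark** Every plan has $C\bar y\ge1$, so the tangent inequalities

$$r^2C+\bar y\ge2r,\qquad r>0, \tag{3.4}$$

are valid. They separate the points with $\bar y>0$ and $C\bar y<1$. If $C=1/\bar y$ is a fraction, any Farey pair containing it gives an inequality of least slack.

**Proposition 6.** *Every Farey inequality defines a facet of $P$. It defines a facet of $P_n$ whenever $p_1p_2(p_1+p_2)$ divides $n$.*

*Proof.* For $n\ge2$, the set $P_n$ is three-dimensional, since it contains the affinely independent profiles $(1,1,0)$, $(n,1,0)$, $(n,1,\frac{n-1}2)$ and $(n,\frac1n,\frac{n-1}2)$.

Under the divisibility condition, repeating cycles shows that $\pi(u),\pi(v),\pi(u+v)\in P_n$ if $q_2>0$. These points are tight by (3.3). They are affinely independent because they project to three points of the hyperbola $C\bar y=1$. If $v=(1,0)$, replace $\pi(v)$ by $\pi(u)+(1,0,0)$. The same points serve for $P$. $\square$

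We can now show that no further inequalities are needed for $P$.

**Theorem 7.** *The set $P$ consists of the points that satisfy $\bar y\le1$ and all inequalities (3.2). Moreover, let $L_n$ be the value of the linear relaxation of CALS with unit demand after all Farey inequalities are added. For every $n$ and all $a,f,h\ge0$,*

$$n\varphi^*\le L_n\le Z_n\le n\varphi^*+f. \tag{3.5}$$

*Proof.* The inequalities hold on $P$ by Theorem 4. Conversely, let $(C,\bar y,\bar s)$ satisfy them.

Every fraction $u$ is the first member of some Farey pair $(u,v)$, and hence of $(u,v+ku)$ for all $k\ge0$. For these pairs, the left side of (3.2) is $p_1R(u)k^2+O(k)$, so $R(u)\ge0$. By continuity, (3.4) holds for $0\le r\le1$. Small values of $r$ give $\bar y>0$, and $r=\bar y$ gives $C\bar y\ge1$.

Increasing $C$ preserves the inequalities, and $P$ is closed. We may therefore assume that $C\bar y>1$. Proposition 5 supplies a point $(C,\bar y,s^*)\in P$ at which some Farey inequality is tight, so $\bar s\ge s^*$. Since $(0,0,1)$ is a recession direction, $(C,\bar y,\bar s)\in P$.

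This description and Lemma 3 give $n\varphi^*\le L_n\le Z_n$. For the last bound, fix a fraction $p/q$. We show by induction on $n$ that some plan with this capacity has $(nq+\omega(n))/p$ setups and total stock at most $n(p-1)/(2q)$.

The case $n=0$ is empty. Otherwise, let $\ell$ be the least minimizer of $\omega$ on $[1,n]$. Either $\omega(\ell)\ge1$ or $\ell=p$, so the plan of Lemma 1 has total stock at most $\ell(p-1)/(2q)$. Also $\omega(n-\ell)=\omega(n)-\omega(\ell)$, because the right side lies in $[0,p-1]$. Appending the plan of length $n-\ell$ completes the induction.

The resulting plan costs at most $n\varphi(p,q)+f$. Taking the infimum proves (3.5). $\square$

**Remark** The two families of [1] leave a gap linear in $n$, even together with all $(\ell,S)$ inequalities [18]. Average seven uncapacitated plans that start lot-for-lot and switch to lots of seven in periods $14,\dots,20$, respectively, truncating the last lot. Set $C=6$.

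The average has $x_t\le2$, and $ty_t\ge2x_t$ for $t\ge2$. The latter bound reduces the first family to the $(\ell,S)$ inequalities. The second family holds because $C-x_t\ge4$ and, in the notation of [1], $|L|-|A\cup B|\ge\ell/4$ when $S\ne\emptyset$. For $(a,f,h)=(1,49,0)$, this point costs $13n+O(1)$, while $Z_n\ge14n$.

## 4. Optimal capacity and exact solution

### 4.1. Long horizons

By (3.5), $Z_n/n$ tends to $\varphi^*$. We call a fraction *long-run optimal* if it attains $\varphi^*$. For $f>0$, define

$$\rho=\sqrt{\frac{2a+h}{2f}},$$

which is the EOQ order frequency for the holding cost $2a+h$.

**Theorem 8.** *Let $a\ge0$ and $f,h>0$. A long-run optimal fraction exists. If $p/q>1$ is long-run optimal and has parents $(p_1,q_1)$ and $(p_2,q_2)$, then*

$$\Big|\frac qp-\rho\Big|<\frac1{p^2}\qquad\text{and}\qquad p\,p_1p_2\le\frac{2f}h. \tag{4.1}$$

*Conversely, a fraction $p/q>1$ that satisfies the second condition is long-run optimal for some price $a\ge0$.*

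*Proof.* Let $g(C)=(a+h/2)C+f/C$. Its minimum $g^*$ over $C\ge1$ is attained at $\theta=\max(1,1/\rho)$. Some fraction has $\varphi<g^*$. If $\theta$ is rational, take $\theta$ itself. Otherwise $\theta=1/\rho$ and

$$\varphi(p,q)-g^*=\frac{(a+h/2)(p-\theta q)^2-hp/2}{pq},$$

which is negative for late convergents of $\theta$. For any $\gamma<g^*$, the condition $\varphi(p,q)\le\gamma$ bounds first $q$ and then $p$. Hence the infimum is attained.

Let $w=(p,q)=u+v$ be optimal, and put $r=q/p$ and $\kappa=h/(2f)$. Consider a fraction $(p',q')$ with $e=pq'-p'q=\pm1$. Multiplying $\varphi(p',q')\ge\varphi(p,q)$ by $qq'/f$ gives

$$e(r^2-\rho^2)+\frac r{pp'}\ge\kappa(q-q').$$

This also holds for $(p',q')=(1,0)$ when $q=1$, where it says that $a\ge0$. Applying it to $u$, $w+u$, $v$ and $w+v$ yields

$$r^2-\rho^2+\frac r{pp_1}\ge\kappa q_2,\qquad r^2-\rho^2+\frac r{p(p+p_1)}\ge-\kappa q_1, \tag{4.2}$$

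$$\rho^2-r^2+\frac r{pp_2}\ge\kappa q_1,\qquad \rho^2-r^2+\frac r{p(p+p_2)}\ge-\kappa q_2. \tag{4.3}$$

Adding the two inequalities on the left gives $r/(p_1p_2)\ge\kappa q$, which is the second condition in (4.1).

Next, combine (4.2) with weights $q_1,q_2$. Since $q_1/p_1=r+1/(pp_1)\le r+q_1/p$, we obtain

$$\rho^2-r^2\le\frac1{p^2}\Big(\frac{q_1}{p_1}+\frac{q_2}{p+p_1}\Big)\le\frac{2r}{p^2}.$$

Combine (4.3) with weights $q_2,q_1$. Since $q_2/p_2=r-1/(pp_2)<r-1/p^2$, we obtain

$$r^2-\rho^2\le\frac1{p^2}\Big(\frac{q_2}{p_2}+\frac{q_1}{p+p_2}\Big)<\frac{2r}{p^2}-\frac1{p^4}.$$

Thus $(r-p^{-2})^2<\rho^2<(r+p^{-2})^2$, which is the first condition.

For the converse, scale the costs so that $h=2$. Both (3.2) for the parents and (3.4) for $r=q/p$ are tight at $\pi(w)$. Adding a nonnegative multiple of the second to the first raises the coefficient of $\bar y$ from $pp_1p_2$ to $f$. Take $a$ to be the resulting coefficient of $C$. $\square$

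**Remark** The Fatou–Grace theorem (see [19]) describes the reduced rationals $q/p$ within $1/p^2$ of an irrational number. Each is a convergent, or arises from two consecutive convergents by adding or subtracting their numerators and denominators. Here $1/0$ counts as the initial convergent. A rational $\rho$ may be perturbed, since the first inequality in (4.1) is strict. As $p(p-1)\le pp_1p_2\le2f/h$, only $O(\log(2+f/h))$ candidates remain besides $C=1$.

**Example** The medium-setup instance of [1] with constant demand has demand $50$, holding cost $5$, setup cost $3100$ and $n=54$. Its capacity price is not reported, so we treat all prices. In our units $2f/h=24.8$, and (4.1) leaves eight fractions. Comparing their costs gives the following table, with prices per original unit and period.

| Price | Long-run optimal capacity divided by demand |
|---|---|
| $0$ to $3/5$ | $5$ |
| $3/5$ to $8/3$ | $4$ |
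| $8/3$ to $47/6$ | $3$ |
| $47/6$ to $62/3$ | $2$ |
| $62/3$ to $31$ | $3/2$ |
| $31$ to $186/5$ | $4/3$ |
| $186/5$ to $198/5$ | $5/4$ |
| $198/5$ and above | $1$ |

Since $2$ and $3$ divide $54$, the Farey relaxation has no gap on this instance for prices between $8/3$ and $31$.

### 4.2. Finite horizons

Fix the number of setups $M\in[1,n]$. For $C\ge n/M$, let $H_M(C)$ be the least total stock of a plan with $M$ setups and capacity $C$. Smaller capacities are infeasible. Call a fraction $p/q$ *admissible* for $M$ if

$$\frac pq=\frac nM\qquad\text{or}\qquad\frac{p_1}{q_1}<\frac nM<\frac pq,$$

where $(p_1,q_1)$ is its first parent.

**Theorem 9.** *The evenly spaced setups $y_t=\lceil tM/n\rceil-\lceil(t-1)M/n\rceil$ attain $H_M(C)$ for every $C\ge n/M$. The function $H_M$ is convex and piecewise linear, and its breakpoints are admissible fractions. For all $a,f,h\ge0$,*

$$Z_n=\min_{M\in[1,n]}\ \min_{p/q\text{ admissible}}\Big\{na\frac pq+fM+h\,\frac{(p-1)(n-pM+qn)}{2q}\Big\}, \tag{4.4}$$

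*and an optimal plan can be found with $O(n\log n)$ arithmetic operations.*

*Proof.* We proceed in four steps. The first is a version of the regularity principle of [10, 11], proved by the exchange argument familiar from Aubry–Mather theory.

1. *Even spacing.* Consider integer sequences $(Y_t)_{t\in\mathbb Z}$ with increments in $\{0,1\}$ and $Y_{t+n}=Y_t+M$. Put
$$\sigma_t(Y)=\max_{l\ge t}\,(l-CY_l)-(t-CY_t),\qquad S(Y)=\sum_{t=1}^n\sigma_t(Y).$$
Since $CM\ge n$, the maximum may be restricted to $l<t+n$. If $Y$ counts the setups of a periodically repeated plan, then $s_t\ge\sigma_t(Y)$.

   This class of sequences is closed under pointwise minimum and maximum. For $\min(Y,Y')$, the maximum in $\sigma_t$ is the larger of those for $Y$ and $Y'$. For $\max(Y,Y')$, it is at most the smaller. Thus $S$ is submodular, and its minimizers are closed under pointwise minimum. They are also closed under shifting time and adding an integer constant.

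   Shift a minimizer $Y$ so that $Y_0=0$ and $Y_t\ge tM/n$ for all $t$. For $i\in[1,n]$, the minimizer $t\mapsto Y_{t-i}+\lceil iM/n\rceil$ is at least $\lceil tM/n\rceil$, with equality when $t\equiv i\pmod n$. Hence $Y^*_t=\lceil tM/n\rceil$ is a minimizer.

   For $Y^*$ we have $\sigma_0=\sigma_n=0$ and $\sigma_{t-1}=\max(0,\sigma_t+1-Cy_t)$. So $s_t=\sigma_t$ defines a plan, and $H_M(C)=S(Y^*)$. This expression is convex and piecewise linear in $C$.

2. *Breakpoints.* At a breakpoint $C>n/M$, the maximum in some $\sigma_t(Y^*)$ is attained at two indices $k<l$. Then $l-k=C(Y^*_l-Y^*_k)$, so $C$ is a fraction $p/q$ with $p\le l-k$. Comparing the maximizer $l$ with $l-p_1\ge k$ gives
$$\lfloor p_1M/n\rfloor\le Y^*_l-Y^*_{l-p_1}\le p_1q/p<q_1 .$$
Therefore $p_1/q_1<n/M$, and $p/q$ is admissible.

3. *Values.* Let $p/q$ be admissible and $\beta=pM-qn$. We show that the bound of Lemma 2 is attained. If $\beta=0$, concatenate $n/p$ cycles. Otherwise, put $\alpha=nq_1-Mp_1\ge1$, so that
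$$(n,M)=\alpha(p,q)+\beta(p_1,q_1).$$
Since $\omega(p_1)=1$ and $p_1<p$, Lemma 1 gives a plan of length $p_1$ with $q_1$ setups and stock $(p_1-1)(p-1)/(2q)$. Concatenating $\beta$ copies of it with $\alpha$ cycles gives total stock $(p-1)(n-\beta)/(2q)$.

   The function $naC+hH_M(C)$ is convex, piecewise linear and bounded below. It attains its minimum at $n/M$ or at a breakpoint, which proves (4.4).

4. *Operation count.* For $M=n$, the only admissible fraction is $1$. For $M<n$, the admissible fractions are the nodes of value at least $n/M$ on the Stern–Brocot path to $n/M$ [17]. There are at most $n$ of them. Euclid's algorithm lists them, in decreasing order, as $O(\log n)$ arithmetic progressions of vectors. By convexity, a binary search over the ends of the progressions, followed by a search between the adjacent ends, finds the best one with $O(\log n)$ operations. Repeat this for every $M$. $\square$

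**Example** For $n=54$ and $M=41$, the admissible fractions are $\frac{54}{41},\frac{29}{22},\frac43,\frac32,2$. The corresponding values of $H_{41}$ are $\frac{1431}{41},\frac{371}{11},26,\frac{39}2,13$.

For long horizons, (4.4) usually reduces to a single term.

**Proposition 10.** *Let $a,f,h>0$, and suppose that $p/q$ is the only long-run optimal fraction. For all sufficiently large $n$, the capacity $p/q$ with $\lceil nq/p\rceil$ setups is optimal, and*

$$Z_n=n\varphi^*+\omega(n)\Big(\frac fp-\frac{h(p-1)}{2q}\Big). \tag{4.5}$$

*Proof.* By the first paragraph of the proof of Theorem 8, all other fractions have $\varphi\ge\varphi^*+\delta$ for some $\delta>0$. Replacing $a$ by $a\pm\varepsilon$ changes every cost by a factor between $1-\varepsilon/a$ and $1+\varepsilon/a$. So $p/q$ remains long-run optimal for a small $\varepsilon>0$.

Applying Lemma 3 at both prices shows that every plan costs at least $\varphi^*+\varepsilon|C-p/q|$ per period. By (3.5), every optimal capacity satisfies $|C-p/q|\le f/(\varepsilon n)$.

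Step 3 above gives an optimal plan that contains a cycle of its capacity $p'/q'$. If $p'/q'\ne p/q$, then Lemma 3 and (3.5) imply $\delta p'\le f$. Hence $|p'/q'-p/q|\ge1/(qq')\ge\delta/(qf)$, which is impossible for large $n$.

At capacity $p/q$, the term in (4.4) equals the right side of (4.5) with $\beta=pM-qn$ in place of $\omega(n)$. The coefficient of $\beta$ is nonnegative, by (4.1) if $p>1$ and trivially otherwise. The least possible value is $\beta=\omega(n)$. It is admissible for $n\ge p^2$, because then either $\beta=0$ or $\alpha p=n-\beta p_1>0$. $\square$

### 4.3. A barrier to polylogarithmic algorithms

An instance consists of the four numbers $n,a,f,h$. One might therefore hope to find an optimal pair $(M,C)$ in time polynomial in their binary length. The next result shows what this would entail.

**Proposition 11.** *Let $n$ and $K$ be integers with $n/2\le K\le3n/4$. Suppose that $K$ is within $\sqrt D/4$ of a multiple of some divisor $D>8$ of $n$. Set*

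$$a=K^2-\frac n8,\qquad f=n^2,\qquad h=\frac n4 .$$

*Then the number $M$ of setups in any optimal plan satisfies $1<D/8\le\gcd(n,M)<n$.*

*Proof.* Since $\sigma_n(Y^*)=0$, the maximum defining $\sigma_t(Y^*)$ can be restricted to $l\le n$ for $t\le n$. The slopes of $H_M$ are therefore at least $-n(n-1)/2$. As $a\ge hn/2$, the capacity $n/M$ is optimal for each $M$.

Put $G=\gcd(n,M)$. Then $H_M(n/M)=n(n-G)/(2M)$, so the least cost with $M$ setups is

$$2n^2K+n^2E(M),\qquad E(M)=\frac{(M-K)^2-G/8}{M}.$$

The promised multiple of $D$ lies in $[1,n]$ and has $E\le-D/(16n)$. An optimal $M$ satisfies the same bound, and in particular $(M-K)^2<G/8\le M/8$. This excludes both $M=n$ and $M<n/4$. Finally, $G/(8M)\ge D/(16n)$ gives $G\ge D/8$. $\square$

The costs do not depend on $D$, so an exact polynomial algorithm would find a proper divisor of $n$ from $n$ and $K$ alone. This is a form of the partially approximate common divisor problem. For $D=n^b$, Howgrave-Graham's polynomial algorithm [20] handles errors up to about $n^{b^2}$. Proposition 11 allows errors of order $n^{b/2}$, which is larger whenever $b<1/2$. The hardness of a version of this problem is assumed in the encryption scheme of Coron et al. [21]. The barrier is conditional, and we do not claim NP-hardness.

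## 5. Extensions to varying demand and convex capacity costs

### 5.1. Varying demand

The proofs of Lemmas 2 and 3 and of Theorem 4 remain valid when $y_t$ may be any nonnegative integer, provided that fractions below one are admitted. This yields inequalities for arbitrary demands $d_t>0$.

Write $d_{1t}=d_1+\dots+d_t$, choose an integer $J\ge1$, and put $\delta=d_{1n}/J$. Let $t_0=0$ and $t_j=\min\{t:d_{1t}\ge j\delta\}$. Merge the possibly empty range $[t_{j-1}+1,t_j]$ into one period with demand $\delta$ and closing stock $s_{t_j}+d_{1t_j}-j\delta\ge0$. Applying (3.1) in units of $\delta$ shows that

$$(p_1q_2^2+p_2q_1^2-1)JC+p_1p_2(p_1+p_2)\,\delta\sum_{t=1}^ny_t+2\sum_{j=1}^J(s_{t_j}+d_{1t_j}-j\delta)\ \ge\ 2p_1p_2(q_1+q_2)\,d_{1n}$$

is valid for general CALS. We claim no facet property or gap bound in this setting.

### 5.2. Convex capacity costs

Keep constant demand and time-invariant setup and holding costs, and replace $naC$ by a nondecreasing convex function, as in [8]. For each $M$, the total cost is still convex in $C$. The search in Theorem 9 finds the best admissible fraction, and an optimum lies in one of the at most two adjacent intervals, on which $H_M$ is linear. The problem is thus solved exactly by $O(n\log n)$ operations and cost evaluations, together with at most $2n$ one-dimensional convex minimizations.

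## 6. Concluding remarks

For constant demand, the Farey inequalities describe everything that a time-invariant objective can detect in the long run. On a finite horizon, they determine the optimal cost up to one setup. The remaining difference is given by (4.4) and can depend on the divisors of $n$.

Our facets belong to the three-dimensional sets $P$ and $P_n$. They do not give the description in the full space asked for in [1], and it would be useful to disaggregate them into facets of that space. It also remains to test the inequalities of Section 5.1 computationally and to find the analogue of $P$ for seasonal demand.
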